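\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\req}{\mathrm{req}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\Open}{\mathrm{Open}}
\newcommand{\mumin}{\mu_{\min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}

\title{The Price of a Bounded Horizon:\\ Tight Ratios for Capability-Gated Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experimenter often has to build something before a decisive measurement becomes possible. Hassoon and Dredze showed that planners which rank actions by the information obtainable within $d$ steps then have an unbounded approximation ratio. We extend this lower bound to \emph{every} planner that sees only $d$ steps ahead, whatever its score, memory, randomization or computing power, and we give matching upper bounds. Let $1-\varepsilon$ be the confidence target and $\mumin$ the smallest prior probability of a hypothesis. For each fixed value of $\varepsilon/\mumin$ below $1$, the best ratio is $\Theta(1+\min\{w,n/d\})$, where $n$ counts the constructive actions and $w$ is the largest number of them that can be pending at once. For each value of $\varepsilon/\mumin$ at or above $1$, the ratio of every such planner is unbounded, already with four hypotheses and one construction chain. We also give a planner, polynomial-time for fixed $d$, that errs with probability at most $\delta\le1/4$ under each of $M$ hypotheses and pays $O(\min\{w,n/d\}+\log M)$ times the least expected cost of doing so. This holds for arbitrary noise, costs, priors and prerequisites, and the logarithm is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Without gating, it improves the $O(s^{-1}\log(M/\delta)\log M)$ ratio of Gan, Jia and Li for active sequential hypothesis testing, where $s$ is a separation parameter, to $O(\log M)$.
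\end{abstract}

\section{Introduction}

A system that plans its own experiments divides its budget between taking measurements and acquiring the means to take them. Hassoon and Dredze \cite{hd} call the resulting difficulty \emph{capability gating}. Their main theorem concerns a class $\Pi_d$ of rules that score an action by its cost and by the observations reachable within $d$ steps, and that always prefer some information to none. Given a weak probe, and an exact probe behind a chain of $d+1$ constructions, these rules pay arbitrarily more than the optimum as the weak probe gets weaker.

A rule in $\Pi_d$ has two handicaps. It cannot see past its horizon, and it refuses to spend anything on what it cannot see. The first may be forced on a planner, since one often learns what a tool is good for only when close to having it. The second is a design choice. The theorem of \cite{hd} does not separate the two, and so leaves open how much a bounded horizon must cost.

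We answer this question up to constant factors. On the instances used for that theorem, a planner with horizon one already has a constant ratio. The unavoidable loss comes from elsewhere: from the number of unexplored construction routes, and from confidence targets loose enough that a cheap observation can ruin the best plan.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A tight separation for all bounded-horizon planners (\S\ref{sec:separation}).} When $\varepsilon/\mumin$ is bounded below $1$, the optimal ratio is $\Theta(1+\min\{w,n/d\})$ (Theorem~\ref{thm:tight}). The lower bound assumes nothing about how actions are chosen. The upper bound does not depend on the noise, the costs or the number of hypotheses.
\item \textbf{An exact threshold (\S\ref{sec:separation}).} Once $\varepsilon/\mumin$ reaches $1$, the same chain of $d+1$ builds as in \cite{hd}, equipped with different probes, defeats every horizon-$d$ planner (Theorem~\ref{thm:threshold}).
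\item \textbf{An efficient planner with an optimal ratio (\S\ref{sec:planner}).} Efficient computation adds a term $\log M$ to the ratio (Theorem~\ref{thm:efficient} and Proposition~\ref{prop:hard}). To our knowledge, an $O(\log M)$ ratio under arbitrary noise was not known even without gating.
\end{enumerate}

\paragraph{Scope of the claims.} The hypothesis set is finite and correctly specified, and experiments can be repeated with fresh noise. The lower bounds on horizon apply to planners that are not given the whole capability graph, so they do not apply to CG-Plan \cite{hd}. Our constants are large, and we report no experiments.

\section{Problem setting}\label{sec:setting}

\paragraph{Hypotheses and actions.} The truth $H$ is drawn from a prior $\mu$ on $M\ge2$ hypotheses, with $\mumin=\min_h\mu_h>0$. A nonconstant query $q$ assigns an answer to each hypothesis. We write $g\nsim h$ when $q(g)\ne q(h)$.

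There are finitely many actions. Action $e$ has a cost $c(e)>0$, required capabilities $\req(e)$, granted capabilities $\gain(e)$, and, under hypothesis $h$, an outcome law $P_{h,e}$ on a finite set. It is \emph{available} when all of $\req(e)$ is held. Actions may be repeated, and each execution draws an independent outcome given $H$. The agent starts with no capabilities and never loses one. A \emph{build} is an action with $\gain(e)\ne\emptyset$. Builds may be informative, so the mixed actions left open in \cite{hd} are included.

\paragraph{Size and width.} A sequence of actions is \emph{feasible} from a capability set if each action is available when its turn comes. A \emph{$B$-plan} is a sequence of total cost at most $B$ that is feasible from the empty set. Let $n$ be the number of builds. The \emph{width} $w$ is the largest number of available but not yet executed builds at the end of any sequence feasible from the empty set. For example, $k$ disjoint chains have width $k$. For a horizon $d\ge1$, put
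\[ \omega=\min\{w,\;n/d\}. \]

\paragraph{Goal and objective.} Let $L_h$ be the likelihood of the observed outcomes under $h$, and let $\nu_h\propto\mu_hL_h$ be the posterior. The goal $G$ is reached when some answer has posterior probability at least $1-\varepsilon$. For a policy $\pi$, let $J(\pi)$ be its expected cost until it enters $G$. A run that never does so costs $\infty$. Let $\OPT$ be the infimum of $J$ over all policies, which may depend on the entire instance.

We also use the usual criterion of sequential testing. A policy is \emph{$\delta$-correct} if, under every $h$, it stops almost surely and reports $q(h)$ with probability at least $1-\delta$. For such a policy $J$ denotes the expected cost until it stops, with $H\sim\mu$, and $\OPT_\delta$ is the infimum of this cost. We assume that the relevant optimum is finite.

\section{Three sources of hardness}\label{sec:sources}

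Our results identify three obstacles and assign a price to each.

\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Source} & \textbf{Planners affected} & \textbf{Regime} & \textbf{Best ratio}\\
\midrule
Unexplored routes & horizon $d$ & fixed $\varepsilon/\mumin<1$ & $\Theta(1+\omega)$\\
Loose tolerance & horizon $d$ & fixed $\varepsilon/\mumin\ge1$, even $w=1$ & unbounded\\
Computation & polynomial time & $\delta$-correct, no builds & $\Theta(\log M)$\\
\bottomrule
\end{tabular}
\end{center}

The last row is a worst case over $\delta\le1/4$, and its lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The other rows are unconditional. Signal strength, which drives the separation in \cite{hd}, appears in none of them.

\section{The horizon separation}\label{sec:separation}

\subsection{The instance families}

\paragraph{Parallel chains.} Take any prior and query. There are $k$ disjoint chains of $2d$ uninformative builds, and completing a chain unlocks its probe. All costs are $1$. In instance $j\in\{1,\dots,k\}$, the probe of chain $j$ returns $q(H)$ and the other probes return a constant.

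\paragraph{A screen and one chain.} A hypothesis is a pair of bits $(x,y)$, and the query asks for $x$. For a parameter $m\le1/4$, each $(x,1)$ has prior probability $m$ and each $(x,0)$ has $1/2-m$. Thus $\mumin=m$. The actions are as follows.
\begin{itemize}
\item A \textbf{screen} of cost $1$ is always available. It returns $x$ if $y=0$, and a blank if $y=1$.
\item An \textbf{assay} of large cost $Z$ is always available and returns $x$.
\item A \textbf{chain} of $d+1$ uninformative builds, each of cost $c_b$, unlocks a \textbf{probe} of cost $1$.
\end{itemize}
In the \emph{exact} instance the probe returns $x$. In the \emph{flawed} instance it returns $x$ if $y=0$, and a fair coin if $y=1$.

\subsection{The horizon-$d$ class}

\begin{definition}\label{def:horizon}
An action is \emph{visible} if it is the last action of a sequence of length at most $d$ that is feasible from the current capability set. A \emph{horizon-$d$ planner} is any randomized rule that chooses its next move from the prior, the query, the tolerance, the history, and the full descriptions of the visible actions.
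\end{definition}

Rules in $\Pi_d$ are horizon-$d$ planners, provided their score and tie-breaking are not tailored to the unseen part of the instance. So are their randomized variants, novelty bonuses, learned scores, and arbitrarily expensive searches over the visible actions. On any one instance some member of this class is optimal, since it can have the solution built in. Our lower bounds therefore fix a finite family and show that each planner fails on one of its members.

\subsection{The lemma and the theorems}

Both upper bounds start by paying to make every cheap plan visible.

\begin{lemma}[Opening]\label{lem:open}
For each $B>0$, a horizon-$d$ planner can run a deterministic procedure $\Open(B)$ of cost at most $2\omega B$, from any state and without knowing $n$ or $w$. Afterwards every $B$-plan contains at most $d-1$ distinct unexecuted builds, and all its actions are visible.
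\end{lemma}

The procedure interleaves two strategies. One advances all pending builds at equal speed, which costs at most $wB$. The other repeatedly buys $d$ new builds for at most $B$, which can happen at most $n/d$ times.

\begin{theorem}[The price of a bounded horizon]\label{thm:tight}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] Fix positive integers $n,w$ and any prior, query and tolerance for which the prior is outside $G$. For every horizon-$d$ planner there is a unit-cost instance with at most $n$ builds and width at most $w$ on which
\[ J\ \ge\ \tfrac18\min\{w,n/d\}\cdot\OPT. \]
\item[(b)] There are an absolute constant $C$ and a horizon-$d$ planner such that, on every instance with $\Delta:=1-\varepsilon/\mumin>0$,
\[ J\ \le\ C\Big(\frac{\min\{w,n/d\}}{\Delta}+\frac{\ln(2/\Delta)}{\Delta^3}\Big)\cdot\OPT. \]
\end{enumerate}
In particular, for fixed $\Delta>0$ the optimal worst-case ratio is $\Theta(1+\min\{w,n/d\})$.
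\end{theorem}

\emph{Proof idea (full proof in Appendix~\ref{app:proofs}).} For (a), a planner has to build more than half of a parallel chain to learn whether it is the useful one. For (b), the planner doubles a budget $B$. It runs $\Open(B)$ and then maximizes its chance of entering $G$ at a cost proportional to $B$. The difficulty is that earlier observations have moved the posterior, so replaying an optimal policy need not enter $G$. We show that a vote among truncated replays succeeds despite those observations, with failure probabilities small enough to pay for the doubling.

\medskip
Part (a) gives an unbounded ratio for every fixed $d$, as in \cite[Theorem~1]{hd}, now for the entire class of Definition~\ref{def:horizon} and at the optimal rate. It also shows how little lookahead buys: with width unrestricted, a constant ratio needs $d=\Omega(n)$. The next theorem shows that the hypothesis $\Delta>0$ in (b) cannot be relaxed.

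\begin{theorem}[Unbounded ratio on a single chain]\label{thm:threshold}
For every $d\ge1$ and $\rho>1$ there is $m_0>0$ with the following property. For each $m\in(0,m_0]$ there are $c_b$ and $Z$ such that, for all $\varepsilon\in[m,1/2)$, every horizon-$d$ planner has $J\ge\rho\cdot\OPT$ on the exact instance or on the flawed instance.
\end{theorem}

\emph{Proof idea (full proof in Appendix~\ref{app:proofs}).} In the exact instance one should screen first and build only after the rare blank. In the flawed instance one should build without screening, because the probe alone leaves posterior error $m\le\varepsilon$. There a blank screen makes the probe useless and forces the assay. The planner has to choose before it can see the probe.

\medskip
Consequently, over single-chain instances with a given value of $\varepsilon/\mumin$, some horizon-$d$ planner has a bounded ratio if and only if that value is less than $1$.

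\section{An efficient batch planner}\label{sec:planner}

The planner of Theorem~\ref{thm:tight}(b) solves an exponentially large control problem in each phase. We now replace this step by greedy selection of \emph{batches}, meaning sequences of actions executed without adaptation. We count arithmetic operations and real powers at unit cost.

\paragraph{Stopping rule.} The planner has parameters $\delta\in(0,1/4]$ and $\eta\in(0,1)$. The record is \emph{decisive for $h$} if $L_h>0$ and $L_g\le\eta L_h$ for every $g\nsim h$. Put $\lambda=1/\log_2(1/\delta)$, so that $\lambda\le1/2$ and $\delta^\lambda=1/2$.

\paragraph{The score.} For $\theta\in(0,1/2]$, distributions $P,Q$ and a batch $b$, define
\[ D_\theta(P,Q)=1-\sum_oP(o)^{1-\theta}Q(o)^\theta,\qquad
X^b_\theta(h,g)=\min\Big\{1,\sum_{e\in b}D_\theta(P_{h,e},P_{g,e})\Big\}. \]
Sums over $b$ count repetitions. Note that $D_\theta\in[0,1]$ and that $D_{1/2}(P,Q)=\frac12\|\sqrt P-\sqrt Q\|_2^2$ is the squared Hellinger distance. Given a set $A$ of hypotheses and a record that is not decisive, the score of a batch is
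\begin{equation}\label{eq:score}
F(b)=\sum_{h\in A}\nu_h\Big[\sum_g\nu_gX^b_{1/2}(h,g)+\sum_{g\nsim h}u_{hg}X^b_\lambda(h,g)\Big],
\qquad u_{hg}=\frac{L_g^\lambda}{\sum_{g'\nsim h}L_{g'}^\lambda}.
\end{equation}
Terms with $\nu_h=0$ are omitted. The first inner sum rewards locating the truth. The second rewards evidence against rival answers, measured in units of about $\ln(1/\delta)$. Using two exponents is what removes $\delta$ from the ratio. The score is monotone and submodular, so it can be optimized greedily.

\begin{lemma}[Batch selection]\label{lem:greedy}
Let $f(b)$ be an explicitly given nonnegative combination of functions $\sum_{e\in b}x_e$ and $\min\{1,\sum_{e\in b}x_e\}$ with all $x_e\ge0$. At any time after $\Open(B)$, and for any $0<B'\le B$, a horizon-$d$ planner can find a currently feasible batch $b$ of cost at most $5B'$ such that $f(b)\ge\frac12f(b^*)$ for every $B'$-plan $b^*$. This takes $(n+1)^{d-1}$ times polynomially many operations.
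\end{lemma}

\paragraph{The planner.} Let $c_0$ be the least cost of an initially available action. Set
\[ B_i=2^ic_0,\qquad c_1=384^{-2},\qquad \Lambda=6\ln M+\lambda\ln(1/\eta),\qquad R=\lceil32\Lambda/c_1\rceil. \]
Phase $i=0,1,2,\dots$ has three steps.
\begin{enumerate}
\item \textbf{Open.} Run $\Open(B_i)$.
\item \textbf{Sweep.} For each pair $g\nsim h$, execute the batch that Lemma~\ref{lem:greedy} returns for the objective $\sum_{e\in b}D_{1/2}(P_{h,e},P_{g,e})$ and the budget $B_i/M^2$. Then fix, for the rest of the phase,
\[ A=A_i=\{h:\ L_h>0\text{ and }L_g\le M^6L_h\text{ for all }g\nsim h\}. \]
\item \textbf{Test.} Repeat the following round $R$ times. If the record is decisive for some $h$, stop and report $q(h)$. Otherwise execute the batch that Lemma~\ref{lem:greedy} returns for the current score $F$ and the budget $B_i$.
\end{enumerate}
The sweep lets a true hypothesis recover quickly from a rare run of misleading outcomes.

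\paragraph{Why batches suffice.} The central step is that a fixed batch can make progress at the cost scale of any adaptive policy.

\begin{lemma}[Locate or confirm]\label{lem:key}
Let $\pi$ be $\delta$-correct, let $T_h$ be its expected cost under $h$, and put $S_B=\{h:T_h\le B/6\}$. For every probability vector $\nu$ there is a distribution over $B$-plans $b$ such that, simultaneously for all $h\in S_B$ and all $g\nsim h$,
\[ \E_b\Big[\sum_{g'}\nu_{g'}X^b_{1/2}(h,g')+X^b_\lambda(h,g)\Big]\ \ge\ c_1. \]
\end{lemma}

The proof runs $\pi$ in an artificial environment that answers each action with a median of its possible laws. If this run looks unlike a run under $h$, its actions separate $h$ from much of $\nu$. If it looks like a run under $h$, its actions must refute $g$, because $\pi$ is correct.

\begin{theorem}[Efficient planning]\label{thm:efficient}
The batch planner has horizon $d$. It uses $(n+1)^d$ times polynomially many operations per action, where the polynomial is in the sizes of the instance and the record. There is an absolute constant $C$ such that the following hold on every instance.
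\begin{enumerate}
\item[(a)] For $\delta\le1/4$ and $\eta=\delta/M$, the planner is $\delta$-correct and
\[ J\le C\,(\omega+\ln M)\cdot\OPT_\delta. \]
\item[(b)] For $\varepsilon\le\mumin/4$, $\delta=\varepsilon/\mumin$ and $\eta=\varepsilon\mumin$, the planner reaches $G$ and
\[ J\le C\Big(\omega+\ln M+\frac{\ln(1/\varepsilon)}{\ln(\mumin/\varepsilon)}\Big)\cdot\OPT. \]
\end{enumerate}
\end{theorem}

The last term in (b) is at most $2$ when $\varepsilon\le\mumin^2$, and is $O(\log M)$ when $\mumin\ge M^{-O(1)}$. The instances of \cite[Theorem~1]{hd} have $M=2$, $\mumin=1/2$ and $w=1$. For $\varepsilon\le1/8$, the batch planner with horizon one therefore solves all of them within an absolute constant factor, whatever the chain length, build cost or signal strength.

\paragraph{Relation to the lower bound.} The term $\omega$ in (b) is necessary by Theorem~\ref{thm:tight}(a). The standard set-cover argument for decision trees (compare \cite{chak}) shows that the logarithm is necessary in both parts.

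\begin{proposition}\label{prop:hard}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no planner using polynomial time per action has ratio at most $\frac15\ln M$ for all large $M$, even with no builds, unit costs and deterministic outcomes. This holds for $\delta$-correctness with $\delta=1/(8M)$, and for the goal $G$ with $\varepsilon=\mumin/(8M)$.
\end{proposition}

\section{Related work}\label{sec:related}

\paragraph{Capability gating and myopic selection.} The model and the question come from Hassoon and Dredze \cite{hd}. They also sketch an extension of their lower bound to uniform exploration, using distractor builds, and our parallel chains develop that idea. Their guarantees for CG-Plan do not include a cost ratio under noisy outcomes. Golovin, Krause and Ray \cite{gkr} showed earlier that greedy rules based on the posterior of the answer can lose a factor $\Omega(M/\log M)$ without any gating. These lower bounds restrict how actions are scored. Ours restrict only what the planner sees.

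\paragraph{Active hypothesis testing.} Work from Chernoff \cite{chernoff} through Naghshvar and Javidi \cite{nj} to Degenne and Serr\'e \cite{ds} establishes optimality in asymptotic regimes. The division into locating and confirming is classical there. The closest approximation result is that of Gan, Jia and Li \cite{gjl}. For unit costs they obtain the ratio $O(s^{-1}\log(M/\delta)\log M)$ against $\OPT_\delta$, where every nonzero divergence between two outcome laws of an action is at least $s$. Theorem~\ref{thm:efficient}(a) with $n=0$ removes the factor $s^{-1}\log(M/\delta)$ and allows arbitrary costs and queries. For noiseless identification, $O(\log M)$ with arbitrary priors and costs is due to Gupta, Nagarajan and Ravi \cite{gnr}. Persistent noise \cite{chk,jnnr} and agnostic noise \cite{pz} are different models, which our results do not cover.

\paragraph{Prerequisites and search.} Szyfelbein and Dereniowski \cite{sd} study noiseless unit-cost tests under a known precedence order. For $m$ tests they give an $O(\sqrt m\log^{3/2}M)$ ratio for average cost, with polylogarithmic ratios on forests. These bounds are incomparable with ours. Das and Gupta \cite{dg} choose which probes to construct by set cover before testing begins. Exploring in order of distance, and hiding the target on a random branch, are standard in expanding search \cite{adl}. We use them in Lemma~\ref{lem:open} and Theorem~\ref{thm:tight}(a), respectively.

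\paragraph{Borrowed techniques.} Doubling budgets while tracking the probability of being unfinished comes from minimum latency \cite{blum} and adaptive ranking \cite{nkn}. Following an optimal policy along majority answers is the classical analysis of generalized binary search \cite{dasgupta}, and is used with noise in \cite{pz}. Reference models outside the hypothesis class appear in \cite{fgh}. Our median is the metric median of robust estimation \cite{hs}. Lemma~\ref{lem:chain} is a truncated form, valid for all exponents up to $1/2$, of Jayram's chain rule for Hellinger distance \cite{jayram}; see also \cite[Lemma~D.2]{fhqr}. The greedy step in Lemma~\ref{lem:greedy} is standard \cite{wolsey}.

\section{Discussion: scope and limitations}\label{sec:discussion}

\paragraph{What a bounded horizon costs.} Below the threshold $\varepsilon=\mumin$, a long chain is harmless to a planner that keeps its spending on blind construction proportional to its spending on measurement. What is expensive is a large number of routes whose ends cannot be seen. At and above the threshold, the best policy may leave rare hypotheses unresolved, and learning that one of them holds can make the goal far more costly.

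\paragraph{Modeling assumptions.} The upper bounds rely on repeatable actions, permanent capabilities, and correct descriptions of the visible actions. They do not address misspecification or a hypothesis language that grows.

\paragraph{Open directions.} We have not determined the optimal dependence on $\Delta$ in Theorem~\ref{thm:tight}(b). We also do not know whether the last term in Theorem~\ref{thm:efficient}(b) can be removed efficiently for very skewed priors, or whether that theorem extends to $\mumin/4<\varepsilon<\mumin$.

\appendix
\section{Full proofs}\label{app:proofs}

Throughout, $\Pr_h$ and $\E_h$ are conditional on $H=h$, and $B_i=2^ic_0$ as in \S\ref{sec:planner}.

\subsection{Lower bounds for horizon-$d$ planners}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(a)]
Let $k=\min\{w,\lfloor n/(2d)\rfloor\}$. If $k=0$, the claimed ratio is below $1$ and there is nothing to prove. Otherwise use $k$ parallel chains. Each instance has $\OPT\le2d+1$. Call a chain \emph{exposed} once $d+1$ of its builds have been executed. Until then its probe is not visible.

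Fix the planner's random choices and run it on the auxiliary instance in which every probe returns a constant. Let $r_j$ be the rank of chain $j$ in the order of exposure, with never-exposed chains placed last in any order. The run on instance $j$ agrees with the auxiliary run until chain $j$ is exposed, and its posterior equals the prior up to that time. Its cost is therefore at least $(d+1)r_j$; if chain $j$ is never exposed, the cost is infinite.

The ranks average to $(k+1)/2$. After averaging over the random choices, some instance has $J\ge(d+1)(k+1)/2$. Its ratio is at least $(k+1)/4\ge\min\{w,n/d\}/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Put $c_b=4\rho$, $K=(d+1)c_b+1$, $m_0=1/(2K)$ and $Z=\rho K/m$. Building the chain and probing once costs $K$.

In the exact instance, screen first, and build and probe only after a blank. This determines $x$, so $\OPT\le1+2mK\le2$. In the flawed instance, build and probe once. Each outcome has probability $1/2$, and occurs together with the opposite value of $x$ with probability $m/2$. The posterior error is thus $m\le\varepsilon$, so $\OPT\le K$.

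The prior is outside $G$, and the probe is not initially visible. Hence the planner begins with the screen with the same probability $p$ in both instances. Every other initial action costs at least $c_b$. If $p\le1/2$, then $J\ge c_b/2\ge\rho\cdot\OPT$ in the exact instance.

If $p>1/2$, consider the flawed instance. With probability $2mp>m$, the planner screens first and sees a blank. Its posterior is then uniform on $(0,1)$ and $(1,1)$. Every action except the assay has the same law under these two hypotheses. Since $\varepsilon<1/2$, the planner cannot enter $G$ without the assay. Hence $J\ge mZ=\rho K\ge\rho\cdot\OPT$.
\end{proof}

\subsection{The matching upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:open}]
We define two strategies. Each keeps a private list of the builds it has executed, initially empty, and acts as if it held only the capabilities granted by that list. The planner holds at least these capabilities, so whatever is available or visible to a strategy is available or visible to the planner.

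The first strategy runs a virtual clock from $0$ to $B$. When a build $e$ first becomes available, the strategy starts a timer of length $c(e)$, and it executes $e$ when the timer expires. At most $w$ timers run at once, so the total cost is at most $wB$. Let $e_1,e_2,\dots$ be a $B$-plan. By induction on $j$, if $e_j$ is a build then it is executed by time $c(e_1)+\dots+c(e_j)$. So no build of a $B$-plan is left unexecuted.

The second strategy looks for a feasible sequence of $d$ distinct builds outside its list with total cost at most $B$. Such a sequence consists of visible actions. The strategy executes it and repeats until none exists. The total cost is at most $(n/d)B$. Suppose that at the end some $B$-plan had $d$ distinct builds outside the list. The first $d$ of them, in order of first appearance, would form another such sequence, which is a contradiction.

$\Open(B)$ ends as soon as either strategy has finished. Until then it executes the next action of the strategy whose cumulative cost, including that action, is smaller. Neither cumulative cost can exceed the smaller of the two totals, so the cost is at most $2\omega B$.

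Finally, take an action of a $B$-plan. The distinct unexecuted builds that precede it, followed by the action itself, form a feasible sequence of length at most $d$. So the action is visible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(b)]
\emph{The planner.} Let $k$ be the least integer with $k\ge8/\Delta$ and $ke^{-\Delta^2k/32}\le1/8$. Then $k=O(\Delta^{-2}\ln(2/\Delta))$, and for every integer $j\ge1$,
\begin{equation}\label{eq:k}
e^{-\Delta^2kj/32}\le8^{-j},\qquad kj\,e^{-\Delta^2kj/32}\le j8^{-j}\le4^{-j}.
\end{equation}
In phase $i\ge0$ the planner runs $\Open(B_i)$. It then considers the policies that use only the actions now visible and spend at most $4kB_i$ on every run. It follows one that maximizes the conditional probability of entering $G$. This is a finite optimization. The planner halts whenever it enters $G$. If $\sigma_i$ is the probability that phase $i$ starts, then
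\begin{equation}\label{eq:phasecost}
J\le(2\omega+4k)\sum_{i\ge0}B_i\sigma_i.
\end{equation}

\emph{The comparator.} Let $\pi$ be any policy with $J(\pi)<\infty$. Let $T$ be its cost on entering $G$, let $\hat a$ be the most probable answer at that time, and put $T_h=\E_hT$. Since $\varepsilon<\mumin$ and $q$ is nonconstant, the prior is outside $G$, so $T\ge c_0$. The \emph{level} of a run is the least $\ell\ge0$ with $T\le B_\ell$. If $p_\ell$ is the probability of level $\ell$, then $\sum_\ell p_\ell B_\ell\le2J(\pi)$. The posterior error is at most $\varepsilon$ at the end of every run, so
\begin{equation}\label{eq:levelerror}
\Pr[\hat a\ne q(H),\ \text{level}=\ell]\le\varepsilon p_\ell.
\end{equation}
Summing over $\ell$ gives $\sum_h\Pr_h[\hat a\ne q(h)]\le\varepsilon/\mumin=1-\Delta$. Put $\beta_a=\max_{g:q(g)\ne a}\Pr_g[\hat a=a]$. It follows that
\begin{equation}\label{eq:margin}
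\Pr\nolimits_h[\hat a=q(h)]\ge\beta_{q(h)}+\Delta\quad\text{for every }h.
\end{equation}

\emph{A voting policy for phase $i$.} For each $\ell\le i$, run $k_\ell=k(i-\ell+1)$ fresh copies of $\pi$. Each copy acts as if it started from the prior with no capabilities, and it is cut off before its cost would exceed $B_\ell$. The total cost is at most $\sum_{\ell\le i}k_\ell B_\ell\le4kB_i$. By Lemma~\ref{lem:open}, this policy is among those the planner considers. Call an answer $a$ \emph{nominated} if, for some $\ell$, the $k_\ell$ copies in group $\ell$ satisfy both of the following:
\begin{enumerate}
\item[(i)] at least $(\beta_a+\Delta/4)k_\ell$ of them finish with answer $a$;
\item[(ii)] at least one finishes with answer $a$ at level exactly $\ell$.
\end{enumerate}
Define
\[ r_i(h)=\Pr\nolimits_h[q(h)\text{ is not nominated}]+\varepsilon^{-1}\Pr\nolimits_h[\text{some }a\ne q(h)\text{ is nominated}]. \]
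Given $H$, the copies are independent of the earlier history, so $r_i(h)$ does not depend on that history.

Condition on the history before the vote, with posterior $\nu$. Consider a final record that nominates some answer and lies outside $G$. Given that record, the nominated answer is wrong with probability greater than $\varepsilon$. So the probability of such records is at most $\varepsilon^{-1}$ times the probability of a wrong nomination. The vote therefore ends outside $G$ with probability at most $\sum_h\nu_hr_i(h)$, and the planner does at least as well. Also $\E[\nu_h\mathbf 1_E]=\Pr[H=h,E]\le\mu_h$, where $E$ is the event that this point of phase $i$ is reached. Hence
\begin{equation}\label{eq:survive}
\sigma_{i+1}\le\sum_h\mu_hr_i(h).
\end{equation}

\emph{Wrong nominations.} Fix $h$, an answer $a\ne q(h)$ and a group $\ell$. Take a union bound over the copy that witnesses (ii). Each other copy finishes with $a$ with probability at most $\beta_a$. For (i) to hold, their count must exceed its mean by at least $\Delta k_\ell/4-1\ge\Delta k_\ell/8$. By Hoeffding's inequality and \eqref{eq:k}, group $\ell$ nominates $a$ with probability at most
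\[ k_\ell\,e^{-\Delta^2k_\ell/32}\Pr\nolimits_h[\hat a=a,\ \text{level}=\ell]\le4^{-(i-\ell+1)}\Pr\nolimits_h[\hat a=a,\ \text{level}=\ell]. \]
By \eqref{eq:levelerror}, wrong nominations contribute at most $\sum_{\ell\le i}4^{-(i-\ell+1)}p_\ell$ to the right side of \eqref{eq:survive}. Multiplying by $B_i$ and summing over $i$ gives $\frac12\sum_\ell p_\ell B_\ell\le J(\pi)$.

\emph{Missed nominations.} Fix $h$ and put $a=q(h)$. Let $\Gamma_\ell=\Pr_h[\hat a=a,\ \text{level}\le\ell]$, with $\Gamma_{-1}=0$. Let $\ell_1$ and $\ell_2$ be the first indices at which $\Gamma_\ell$ is at least $\beta_a+\Delta/2$ and $\beta_a+3\Delta/4$, respectively. They exist by \eqref{eq:margin}. If $\ell_2>0$, then $\Pr_h[T>B_{\ell_2-1}]>\Delta/4$, so $B_{\ell_2}\le8T_h/\Delta$. This bound also holds if $\ell_2=0$, because $T\ge c_0$.

Let $i\ge\ell_2$. In a group $\ell\in[\ell_1,\ell_2]$, Hoeffding's inequality shows that (i) fails with probability at most $e^{-\Delta^2k_\ell/8}\le8^{-(i-\ell+1)}$. The probability that (ii) fails in all of these groups is at most
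\[ \exp\big(-k_{\ell_2}(\Gamma_{\ell_2}-\Gamma_{\ell_1-1})\big)\le e^{-k_{\ell_2}\Delta/4}\le8^{-(i-\ell_2+1)}. \]
So $a$ fails to be nominated with probability at most $(\frac87+1)8^{-(i-\ell_2+1)}\le4^{\ell_2-i}$. For $i<\ell_2$ we bound this probability by $1$. Then
\[ \sum_iB_i\min\{1,4^{\ell_2-i}\}\le3B_{\ell_2}\le24T_h/\Delta. \]

\emph{Ratio.} The two estimates and \eqref{eq:survive} give
\[ \sum_iB_i\sigma_i=c_0+2\sum_iB_i\sigma_{i+1}\le\Big(3+\frac{48}{\Delta}\Big)J(\pi)\le\frac{51}{\Delta}J(\pi). \]
Substitute this in \eqref{eq:phasecost} and take the infimum over $\pi$.
\end{proof}

\subsection{From adaptive policies to batches}

An \emph{environment} $P$ assigns an outcome law $P_e$ to each action. Every hypothesis is an environment, and the definition of $X^b_\theta$ extends to pairs of environments. The \emph{transcript} of a run lists its actions, outcomes and final report. We let a policy stop on any history on which it is otherwise undefined.

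\begin{lemma}[Truncated chain rule]\label{lem:chain}
Consider a policy that takes a bounded number of actions. Let $b$ be its action sequence, and let $\bP,\bQ$ be the laws of its transcript in environments $P,Q$. For every $\theta\in(0,1/2]$,
\[ D_\theta(\bP,\bQ)\le12\,\E_{\bP}X^b_\theta(P,Q). \]
\end{lemma}

\begin{proof}
Work under $\bP$. The information at time $t$ consists of the first $t$ actions and outcomes, together with the choice of the next action or the decision to stop. Put
\[ V_t=\prod_{s\le t}\Big(\frac{Q_{e_s}(o_s)}{P_{e_s}(o_s)}\Big)^{\theta},\qquad x_t=D_\theta(P_{e_t},Q_{e_t}),\qquad X=X^b_\theta(P,Q). \]
The policy's own probabilities cancel in the likelihood ratio, so $D_\theta(\bP,\bQ)=\E[1-V_{\mathrm{end}}]$. The process $V_t^{1/\theta}$ is a nonnegative supermartingale starting at $1$. Since $2\theta\le1$, Jensen's inequality gives $\E V_\tau^2\le1$ at every stopping time $\tau$. Therefore
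\begin{equation}\label{eq:second}
\E(1-V_\tau)^2\le2\,\E[1-V_\tau].
\end{equation}
Let $\tau$ be the first $t$ at which (i) $V_t>4$, or (ii) the run continues and $x_1+\dots+x_{t+1}>1$, or (iii) the run ends. The conditional mean of $V_t$ at time $t-1$ is $V_{t-1}(1-x_t)$, so
\[ \E[1-V_\tau]=\E\sum_{t\le\tau}V_{t-1}x_t\le4\,\E X. \]
For $v>4$ we have $v\le(v-1)^2/2$. Thus \eqref{eq:second} gives $\E[V_\tau\mathbf 1_{\text{(i)}}]\le4\,\E X$. If (ii) holds at $\tau$ and (i) does not, then $V_\tau\le4=4X$. If neither holds, then $V_{\mathrm{end}}=V_\tau$. Since $V_{\mathrm{end}}\ge0$,
\[ \E[1-V_{\mathrm{end}}]\le\E[1-V_\tau]+\E[V_\tau\mathbf 1_{\text{(i) or (ii)}}]\le12\,\E X.\qedhere \]
\end{proof}

\begin{lemma}[Evidence along a correct run]\label{lem:evidence}
Let $\pi$ be $\delta$-correct with $\delta\le1/4$, and let $T_h\le B/6$. Cut $\pi$ off before its cost would exceed $B$, and let $b$ be the resulting $B$-plan. Then $\E_hX^b_\theta(h,g)\ge1/384$ for all $g\nsim h$ and $\theta\in[\lambda,1/2]$.
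\end{lemma}

\begin{proof}
Let $\bP_h,\bP_g$ be the transcript laws of the truncated policy, and let $E$ be the event that it finishes and reports $q(h)$. By Markov's inequality, $\alpha:=\bP_h(E)\ge\frac34-\frac16\ge\frac9{16}$. Also $\bP_g(E)\le\delta$. Put $V=(\bP_g/\bP_h)^\theta$. Jensen's inequality gives
\[ \E_h[V\mid E]\le(\delta/\alpha)^\theta\le\frac1{2\sqrt\alpha}<1. \]
By \eqref{eq:second} at the end of the run,
\[ D_\theta(\bP_h,\bP_g)\ge\tfrac12\E_h(1-V)^2\ge\tfrac12\alpha\Big(1-\frac1{2\sqrt\alpha}\Big)^2=\tfrac12\big(\sqrt\alpha-\tfrac12\big)^2\ge\tfrac1{32}. \]
Now apply Lemma~\ref{lem:chain}.
\end{proof}

\begin{lemma}[Median environment]\label{lem:median}
For every probability vector $\nu$ there is an environment $Q$ such that, for every hypothesis $h$ and every batch $b$,
\[ X^b_{1/2}(Q,h)\le8\sum_g\nu_gX^b_{1/2}(h,g). \]
\end{lemma}

\begin{proof}
Fix an action $e$ and give the hypotheses the pseudometric $D_{1/2}(P_{h,e},P_{g,e})^{1/2}$. Let $r(h)$ be the least radius for which the closed ball about $h$ has $\nu$-mass greater than $1/2$. Choose $h_e$ to minimize $r$, and set $Q_e=P_{h_e,e}$. The balls about $h$ and $h_e$ intersect, so their centers are within $2r(h)$ of each other. By minimality of $r(h)$, the set $N_e$ of hypotheses at distance at least $r(h)$ from $h$ has mass at least $1/2$. Writing $x_e=D_{1/2}(Q_e,P_{h,e})$, we get $D_{1/2}(P_{h,e},P_{g,e})\ge x_e/4$ for all $g\in N_e$.

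Let $W=\sum_{e\in b}x_e$. We may assume $W>0$. Put $W_g=\sum_{e\in b}x_e\mathbf 1[g\in N_e]$. Then $0\le W_g\le W$ and $\sum_g\nu_gW_g\ge W/2$. By concavity of $t\mapsto\min\{1,t\}$,
\[ X^b_{1/2}(h,g)\ge\min\{1,W_g/4\}\ge\frac{W_g}{4W}\min\{1,W\}. \]
Averaging over $g$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Run $\pi$, cut off at cost $B$, in the environment $Q$ of Lemma~\ref{lem:median}. Let $b$ be its action sequence and $\bQ$ its transcript law. This distribution depends on neither $h$ nor $g$. Fix $h\in S_B$ and $g\nsim h$. Pointwise, $\bP_h\le2\bQ+2(\sqrt{\bP_h}-\sqrt{\bQ})^2$, and $0\le X^b_\lambda\le1$. Applying Lemmas~\ref{lem:evidence}, \ref{lem:chain} and~\ref{lem:median} in turn gives
\begin{align*}
\tfrac1{384}\le\E_hX^b_\lambda(h,g)
&\le2\,\E_{\bQ}X^b_\lambda(h,g)+4D_{1/2}(\bQ,\bP_h)\\
&\le2\,\E_{\bQ}X^b_\lambda(h,g)+48\,\E_{\bQ}X^b_{1/2}(Q,h)\\
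&\le384\,\E_{\bQ}\Big[X^b_\lambda(h,g)+\sum_{g'}\nu_{g'}X^b_{1/2}(h,g')\Big].\qedhere
\end{align*}
\end{proof}

\subsection{Analysis of the batch planner}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Enumerate the currently feasible sequences $b^0$ of at most $d-1$ builds with cost at most $B'$. There are at most $(n+1)^{d-1}$ of them. For each, consider the actions of cost at most $B'$ that would be available after $b^0$. They are all visible. Let $m$ be their number. If $m=0$, the candidate for this prefix is the empty batch.

Otherwise, define the \emph{bundle} of such an action $e$ to be $\lceil B'/(mc(e))\rceil$ copies of $e$. Its cost lies in $[B'/m,2B']$. Starting from the empty multiset, repeatedly add a bundle with the greatest increase in $f$ per unit cost, allowing repeats, until the cost is at least $2B'$. This takes at most $2m$ steps and costs at most $4B'$. The candidate is $b^0$ followed by these bundles. Return the candidate with the largest $f$.

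Let $b^*$ be a nonempty $B'$-plan. By Lemma~\ref{lem:open}, its distinct unexecuted builds, in order of first appearance, form one of the prefixes $b^0$. After this prefix all actions of $b^*$ are available. Rounding each multiplicity in $b^*$ up to whole bundles adds less than $B'/m$ in cost per action. So $b^*$ is contained in a collection of bundles of total cost at most $2B'$.

By monotonicity and submodularity, as long as the gap $f(b^*)-f(\text{current})$ is positive, some bundle gains at least $1/(2B')$ of it per unit cost. A greedy step of cost $c$ thus multiplies the gap by at most $1-c/(2B')$. The final value is at least $(1-1/\mathrm e)f(b^*)\ge\frac12f(b^*)$, and prepending $b^0$ does not decrease it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
The claims about horizon and operation count follow from the constructions in Lemmas~\ref{lem:open} and~\ref{lem:greedy}, with batches stored by their multiplicities. We first show that, for all $\delta\le1/4$ and $\eta\in(0,1)$, the expected cost until the planner stops is $O(\omega+\Lambda)\cdot\OPT_\delta$.

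Let $\pi$ be $\delta$-correct, with $J(\pi)=\sum_h\mu_hT_h<\infty$. If $\pi$ stops before acting with probability $p$, then its error probabilities under two hypotheses $g\nsim h$ sum to at least $p$. Hence $p\le1/2$ and $T_h\ge c_0/2$ for all $h$. Let $\sigma_i$ be the probability that phase $i$ starts, and put
\[ \xi_i=\Pr[H\notin S_{B_i}]+\Pr[\text{phase $i$ starts and }H\notin A_i]. \]

\emph{A potential.} Within the test step of phase $i$, define
\[ Y_h=\sum_{g\nsim h}(L_g/L_h)^\lambda,\qquad
\Phi=\sum_h\nu_h\ln\frac1{\nu_h}+\sum_{h\in A_i}\nu_h\ln\big(1+Y_h/\eta^\lambda\big), \]
omitting terms with $\nu_h=0$. Always $\Phi\ge0$. At the start of the step, $Y_h\le M\cdot M^{6\lambda}\le M^4$ for $h\in A_i$, so $\Phi\le\ln M+\ln(2M^4\eta^{-\lambda})\le\Lambda$.

\emph{Progress in one round.} We claim that executing a batch $b$ from a record that is not decisive lowers $\Phi$ by at least $F(b)/4$ in expectation. Let $P_{h,b}$ be the product law of its outcomes. Then
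\begin{equation}\label{eq:product}
D_\theta(P_{h,b},P_{g,b})=1-\prod_{e\in b}\big(1-D_\theta(P_{h,e},P_{g,e})\big)\ge\tfrac12X^b_\theta(h,g).
\end{equation}
Put $\bar P=\sum_h\nu_hP_{h,b}$. The expected decrease in entropy is
\[ \sum_h\nu_h\mathrm{KL}(P_{h,b}\,\|\,\bar P)\ \ge\ \sum_h\nu_h\big\|\sqrt{P_{h,b}}-\sqrt{\bar P}\big\|_2^2\ \ge\ \sum_{h,g}\nu_h\nu_gD_{1/2}(P_{h,b},P_{g,b}). \]
The first inequality is $\mathrm{KL}\ge2D_{1/2}$. The second holds because the mean squared distance to any point is at least the variance, which is half the mean squared distance between two independent samples. By \eqref{eq:product}, this is at least half of the first part of \eqref{eq:score}.

For the second part, fix $h\in A_i$ with $\nu_h>0$, and mark values after the batch with a prime. We have $\E_hY_h'=Y_h(1-z_h)$, where
\[ z_h=\sum_{g\nsim h}u_{hg}D_\lambda(P_{h,b},P_{g,b})\ge\tfrac12\sum_{g\nsim h}u_{hg}X^b_\lambda(h,g). \]
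The record is not decisive for $h$, so $Y_h>\eta^\lambda$. By Jensen's inequality,
\[ \E_h\ln\frac{\eta^\lambda+Y_h'}{\eta^\lambda+Y_h}\le\ln\Big(1-\frac{z_hY_h}{\eta^\lambda+Y_h}\Big)\le-\frac{z_h}2. \]
Bayes' rule gives $\E[\nu_h'U]=\nu_h\E_hU$ for any function $U$ of the outcomes. Multiplying the last display by $\nu_h$ and summing over $h\in A_i$ proves the claim.

\emph{Progress in one phase.} Average Lemma~\ref{lem:key} over $g$ with weights $u_{hg}$, and sum over $h\in A_i\cap S_{B_i}$ with weights $\nu_h$. This shows that some $B_i$-plan has score at least $c_1\nu(A_i\cap S_{B_i})$. The selected batch has at least half that score. Freeze $\Phi$ if the planner stops, and sum the expected decreases over the $R$ rounds. Since $\nu$ is the posterior and $A_i$ is determined by the record,
\[ \Lambda\sigma_i\ \ge\ \frac{c_1}8\sum_{t=1}^R\Pr[\text{batch $t$ of this test step is executed},\ H\in A_i\cap S_{B_i}]\ \ge\ \frac{c_1R}8(\sigma_{i+1}-\xi_i). \]
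The last step holds because phase $i+1$ starts only if all $R$ batches are executed. By the choice of $R$,
\begin{equation}\label{eq:recurrence}
\sigma_{i+1}\le\sigma_i/4+\xi_i.
\end{equation}

\emph{The exceptional terms.} The sum of the budgets $B_i$ below $6T_h$ is at most $12T_h$. Hence $\sum_iB_i\Pr[H\notin S_{B_i}]\le12J(\pi)$.

Next fix $h$ and $g\nsim h$. By Lemma~\ref{lem:evidence} with $\theta=1/2$, some $6T_h$-plan $b$ has $\sum_{e\in b}D_{1/2}(P_{h,e},P_{g,e})\ge1/384$. Repeating it $j_i=\lfloor B_i/(6M^2T_h)\rfloor$ times gives a $(B_i/M^2)$-plan. So the sweep batch for this pair has objective at least $j_i/768$.

Under $h$, the process $\sqrt{L_g/L_h}$ is a nonnegative supermartingale starting at $1$, and this batch multiplies its conditional mean by at most $e^{-j_i/768}$. Its expectation at the end of the sweep, restricted to the event that phase $i$ starts, is therefore at most $e^{-j_i/768}$. Markov's inequality at the value $M^3$ and a union bound over $g$ give
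\[ \Pr\nolimits_h[\text{phase $i$ starts and }h\notin A_i]\le M^{-2}e^{-j_i/768}. \]
The budgets double, so $\sum_iB_ie^{-\lfloor B_i/x\rfloor/768}=O(x)$ uniformly in $x>0$. Taking $x=6M^2T_h$ and averaging over $h$, we conclude that $\sum_iB_i\xi_i=O(J(\pi))$.

\emph{Total cost.} By \eqref{eq:recurrence}, for every $N$,
\[ \sum_{i\le N}B_i\sigma_i\le c_0+\tfrac12\sum_{i\le N}B_i\sigma_i+2\sum_iB_i\xi_i. \]
Thus $\sum_iB_i\sigma_i\le2c_0+4\sum_iB_i\xi_i=O(J(\pi))$. Phase $i$ costs at most $(2\omega+5+5R)B_i$. Taking the infimum over $\pi$ gives the bound $O(\omega+\Lambda)\cdot\OPT_\delta$. In particular, the planner stops almost surely.

\emph{Part (a).} With $\eta=\delta/M$ we have $\lambda\ln(1/\eta)\le\ln2+\frac12\ln M$, so $\Lambda=O(\ln M)$. Under a hypothesis $g$, the process $\sum_{h\nsim g}L_h/L_g$ is a nonnegative supermartingale starting below $M$. A wrong report requires it to reach $M/\delta$. By Ville's maximal inequality, this has probability at most $\delta$.

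\emph{Part (b).} A policy that enters $G$ and reports the most probable answer errs with probability at most $\varepsilon$. It is therefore $\delta$-correct for $\delta=\varepsilon/\mumin$, so $\OPT_\delta\le\OPT$. If the record is decisive for $h$, then
\[ \sum_{g\nsim h}\nu_g\le\sum_{g\nsim h}\frac{\mu_gL_g}{\mu_hL_h}\le\frac\eta{\mumin}=\varepsilon, \]
so the planner has entered $G$ by the time it stops. Finally, $\eta\ge\varepsilon^2$ gives $\lambda\ln(1/\eta)\le2\ln(1/\varepsilon)/\ln(\mumin/\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Dinur and Steurer \cite{dinur} proved that, for every fixed $\alpha>0$, it is NP-hard to approximate set cover on $N$ elements within $(1-\alpha)\ln N$. Take a set system on $\{1,\dots,N\}$ whose smallest cover has size $k$. Use $M=N+1$ hypotheses. Hypothesis $0$ has prior $1/2$ and answer $0$. Each element is a hypothesis with prior $1/(2N)$ and answer $1$. Each set gives a unit-cost test of whether $H$ belongs to it. Testing an optimal cover determines the answer, so both optima are at most $k$.

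Under either criterion, a planner with ratio $\rho$ is $\delta$-correct for $\delta=1/(8M)$, and its expected cost under $H=0$ is at most $2\rho k$. Simulate it with every test negative. With probability at least $1/2$, it stops within $4\rho k$ tests.

A run that reports $0$ and leaves element $h$ uncovered has the same probability under $h$ as under $0$. These runs therefore have total probability at most $\delta$ for each $h$. The simulation reports $1$ with probability at most $\delta$. So with probability at least $1/2-M\delta=3/8$, it produces a cover of size at most $4\rho k$. We may cut it off after $4\rho$ times the number of sets, so it runs in polynomial time. For $\rho\le\frac15\ln M$ and large $N$ we have $4\rho\le0.9\ln N$. Repeating the simulation then gives $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\end{document}
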